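# Equalized Odds Without Population Paradoxes When the Population Is Approximately Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gölz, Kahng, and Procaccia showed that an allocation algorithm satisfying equalized odds and population monotonicity cannot approximate the optimal fair efficiency. Their hard instance deletes an entire score bucket, and their positive result beats a lottery only by a vanishing margin. We determine what is possible in their model, where equalized odds is exact and the whole supply is allocated, if every bucket size is known up to a factor $1+\eta$.

Suppose that the optimal equalized-odds allocation is $\lambda$ times as efficient as a lottery. For $m$ groups of equal size and base rate, and $\eta\le 1/(8m)$, the best factor that a population-monotone algorithm can guarantee is
$$\min_{1\le h\le m}\big(\lambda\,\eta^{-h(h-1)/2}\big)^{1/(h+1)},$$
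up to constants depending only on $m$. For fixed $\eta$, this is of order $\lambda^{1/(m+1)}$.

For large random populations with at least two scores per group, a linear program gives the exact efficiency threshold. Below it, paradoxes can be made exponentially unlikely, and above it they occur with constant probability. For two equal groups, the worst-case threshold is $\sqrt\lambda\pm 3$, even if the groups are statistically identical.

## 1 Introduction

A foundation awards a fixed number of scholarships based on predicted success. Just before the deadline, one more student applies. It would be strange if this extra competition improved the chances of an earlier applicant, and the axiom of *population monotonicity* forbids it. The foundation would also like to satisfy *equalized odds* [6]: among students with the same true outcome, the chance of an award should not depend on the protected group.

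Gölz, Kahng, and Procaccia [5] showed that these goals conflict with efficiency. Their proof compares two very different populations, one of which has a group with a single score. But an institution usually knows roughly who will apply, and it needs monotonicity only among populations that might plausibly occur. Does the conflict survive on such populations? If so, how much of the value of prediction does it destroy?

### 1.1 Our Results

We measure efficiency by *lift*, the ratio to the efficiency of uniform allocation. Let $\lambda$ be the optimal lift under equalized odds alone. Let $\pi$ be the smallest share that any group has of the positive or of the negative agents.

We first let each bucket vary by a factor $1+\eta$. With $\Lambda_m(\lambda,\eta)$ denoting the expression in the abstract, we prove two matching bounds.

- For $\eta\le1$, there are populations of $m$ equal groups on which the two axioms limit the lift to $(3m+1)\,\Lambda_m(\lambda,\eta/2)$ (Theorem 1).
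- For $\eta\le 1/(8m)$ and every population, an explicit algorithm has lift at least $\frac{\pi}{80}\Lambda_m(\lambda,4m\eta)$. It is also resource monotone (Theorem 2).

Thus, a forecast allows unbounded gains over a lottery. Yet with, say, one percent of uncertainty, two groups can be guaranteed only the cube root of the optimal lift, and three groups only the fourth root.

We then draw $n$ applicants from a known distribution with finitely many scores, at least two per group, and add one more applicant. For each such distribution, a linear program gives the lift beyond which the paradox has constant probability (Theorem 3 and Corollary 4). This lift is always at least $2\pi\sqrt\lambda-3$, and there are identically distributed groups for which it is at most $2\pi\sqrt\lambda+1$ (Theorem 5). For two equal groups, the worst-case efficiency is therefore asymptotically the geometric mean of the lottery and the fair optimum.

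### 1.2 Related Work

The closest work is [5], whose model we use. It shows that resource monotonicity costs nothing, and that population monotonicity on all instances rules out a constant-factor approximation. It also gives a non-uniform population-monotone algorithm, whose lift on $n$ agents is at most $1+1/(2n-1)$. We borrow two ideas from that paper: the planar geometry of error rates, and the use of the shrinking uniform share as slack for other adjustments.

Population monotonicity goes back to Thomson [8], and Balinski and Young [2] treat related paradoxes of apportionment. The likelihood of paradoxes has been studied in apportionment [7] and in voting [9]. Work on the price of fairness with limited resources [1, 3, 4] considers one population at a time. To our knowledge, no earlier work bounds the cost of population monotonicity under equalized odds on restricted or random populations.

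## 2 Preliminaries

There are $m\ge2$ disjoint groups and finitely many *buckets*. Bucket $t$ belongs to one group and has a score $p_t\in[0,1]$, the fraction of its agents who are positive. A *population* is a vector $\nu$ of positive bucket sizes, with total size $|\nu|$. The positive and negative masses of group $g$ are
$$P_g(\nu)=\sum_{t\in g}\nu_tp_t,\qquad N_g(\nu)=\sum_{t\in g}\nu_t(1-p_t).$$
We assume that both are nonzero, and write $P(\nu)$ and $N(\nu)$ for their sums over groups.

An *allocation* of a supply $k$ gives $x_t\in[0,1]$ to each agent in bucket $t$, with $\sum_t\nu_tx_t=k$. The *signature* of a vector $x$ in group $g$ is its pair of true and false positive rates,
$$\Big(\tfrac1{P_g(\nu)}\sum_{t\in g}\nu_tp_tx_t,\ \ \tfrac1{N_g(\nu)}\sum_{t\in g}\nu_t(1-p_t)x_t\Big).$$
*Equalized odds* requires all groups to have the same signature $(T,F)$. The efficiency $\sum_t\nu_tp_tx_t$ then equals $P(\nu)T$, and the *lift* is $T|\nu|/k$.

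A *forecast* is a pair $(\mu,k)$ with $0<k<|\mu|$. We write $\lambda\ge1$ for its optimal equalized-odds lift, and set
$$\pi=\min_g\min\Big\{\frac{P_g(\mu)}{P(\mu)},\frac{N_g(\mu)}{N(\mu)}\Big\}\le\frac12,\qquad W_\eta=\{\nu:\mu\le\nu\le(1+\eta)\mu\}.$$
An algorithm $x(\nu,k)$ is *population monotone* on a set of populations if, for each supply, $x(\nu',k)\le x(\nu,k)$ whenever $\nu\le\nu'$ lie in that set. It is *resource monotone* if it is nondecreasing in the supply.

To construct such algorithms, it is enough to handle the forecast supply $k$. For $k'\le k$, use $(k'/k)\,x(\nu,k)$. For $k\le k'\le|\nu|$, define
$$1-x_t(\nu,k')=\big(1-x_t(\nu,k)\big)\frac{|\nu|-k'}{|\nu|-k}.$$
This extension is resource monotone and preserves equalized odds. It also preserves population monotonicity, because the last fraction is nondecreasing in $|\nu|$.

When we normalize $|\mu|=1$, we use the following notation. Let $y$ be an optimal equalized-odds allocation for the forecast, with signature $(T^*,F^*)$. Since $P(\mu)T^*+N(\mu)F^*=k$,
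$$T^*=\lambda k\le1,\qquad F^*\le k,\qquad P(\mu)\le1/\lambda.\tag{1}$$
For $t\in g$, put
$$a_t=\frac{p_t}{P_g(\mu)},\qquad b_t=\frac{1-p_t}{N_g(\mu)},\qquad r_t=\frac{a_t}{b_t}\in[0,\infty].$$
Then $\sum_{t\in g}\mu_ta_t=\sum_{t\in g}\mu_tb_t=1$, and $\pi(1-1/\lambda)\,b_t\le1$.

## 3 Population Monotonicity on a Window

For $0<\kappa\le1$, let
$$\Lambda_m(\lambda,\kappa)=\min_{1\le h\le m}\big(\lambda\,\kappa^{-h(h-1)/2}\big)^{1/(h+1)}.$$
Both bounds use the same sequence of thresholds. With $\tau=\Lambda_m(\lambda,\kappa)\ge1$, define
$$\theta_1=\tau,\qquad\theta_{h+1}=\theta_h\max\{1,\tau\kappa^{h-1}\}\quad(1\le h\le m).\tag{2}$$
Since $\tau\kappa^{h-1}$ is nonincreasing in $h$, we have $\theta_{m+1}=\max_h\tau^{h+1}\kappa^{h(h-1)/2}=\lambda$. In particular, $\lambda\ge\tau^2$.

### 3.1 Inapproximability

**Theorem 1.** *For all $m\ge2$, $\lambda>1$ and $0<\eta\le1$, there is a forecast with optimal lift $\lambda$, whose $m$ groups have equal sizes and base rates, with the following property. Every equalized-odds algorithm that is population monotone on $W_\eta$ has lift at most $(3m+1)\,\Lambda_m(\lambda,\eta/2)$ at $\mu$.*

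*Proof.* Use (2) with $\kappa=\eta/2$. Let $q\ge1$ be the number of $h\le m$ with $\tau\kappa^{h-1}>1$, so that $1<\theta_1<\dots<\theta_{q+1}=\lambda$.

Instance I is the forecast. Each group has size $1$ and base rate $\bar p=\lambda^{-2}$. The supply is $ms$, where $s=\lambda^{-2}$.

- A group $h\le q$ has a *top* bucket of score $\lambda\bar p$ and size $\lambda^{-2}$, and a *middle* bucket of score $\theta_h\bar p$ and size $(1-1/\lambda)/\theta_h$.
- A group $h>q$ has a top bucket of score $\lambda\bar p$ and size $1/\lambda$.
- All remaining agents have score $0$.

One unit of supply given to a bucket of score $r\bar p$ adds $r$ to its group's true positive rate. Giving $s$ units to each top bucket therefore satisfies equalized odds with lift $\lambda$, and nothing does better.

Let $(T,F)$ be the algorithm's signature in Instance I. Every group receives $\bar pT+(1-\bar p)F=s$ units, and $T\le\lambda s$. For $h\le q$, let $w_h$ be the part of $T$ that group $h$ obtains from its top bucket. Set $w_{q+1}=0$.

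Fix $h\le q$, and obtain Instance II by enlarging the middle bucket of group $h$ by a factor $1+\eta$. Let $(T',F')$ be the new signature. The other groups are unchanged and none of their buckets gains. Hence $T'\le T$ and $F'\le F$, and each of these groups loses the same amount $e\ge0$.

How much can they lose? By equalized odds, group $h$ now receives $s-e$ units, plus the added mass times $\theta_h\bar pT'+(1-\theta_h\bar p)F'$. The added mass is at most $\eta/\theta_h$, and each of the two summands is at most $s$. Since the supply is unchanged, $me\le2\eta s/\theta_h$, so $e\le\eta s/\theta_h$.

This limits the drop in the true positive rate:
$$T-T'\le\theta_{h+1}e+w_{h+1}.$$
For $h<q$, this holds because the middle bucket of group $h+1$ loses at most $e$ units, while its top bucket contributed only $w_{h+1}$. For $h=q$, consider any unchanged group and use $\theta_{q+1}=\lambda$.

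On the other hand, the newcomers dilute group $h$. Its middle bucket contributed $T-w_h$, so population monotonicity gives
$$T'\le\frac{T+\eta(T-w_h)}{1+\eta(1-1/\lambda)},\qquad\text{that is,}\qquad T-T'\ge\frac{\eta\,(w_h-T/\lambda)}{1+\eta(1-1/\lambda)}.$$
The denominator is at most $2$, $T-T'\ge 0$, and $T/\lambda\le s$. Therefore
$$w_h\le s+\frac{T-T'}{\kappa}\le s+2\tau\kappa^{h-1}s+\frac{w_{h+1}}\kappa\le3\tau\kappa^{h-1}s+\frac{w_{h+1}}\kappa.$$
Dividing by $\kappa^{h-1}$ and summing over $h\le q$ yields $w_1\le3q\tau s$. The middle bucket of group $1$ contributes at most $\tau s$ to $T$, so $T\le(3m+1)\tau s$. □

The proof compares at most $m+1$ instances. When $\eta$ and $\tau$ are rational, a common scaling makes all of them integral.

### 3.2 A Matching Algorithm

**Theorem 2.** *For every forecast and every $0<\eta\le1/(8m)$, there is an algorithm on $W_\eta$ that satisfies equalized odds, population monotonicity and resource monotonicity. At supply $k$, its lift is at least $\frac\pi{80}\Lambda_m(\lambda,4m\eta)$ on every population in $W_\eta$.*

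Multiplying the second argument of $\Lambda_m$ by $c\ge1$ changes its value by a factor of at most $c^{m/2}$. For $\pi=1/m$, the two theorems therefore agree up to a factor depending only on $m$. For two equal groups, the worst-case lift is
$$\Theta\big(\min\{\sqrt\lambda,\ (\lambda/\eta)^{1/3}\}\big).$$

The formal proof is in Appendix A, and the idea is as follows. An arrival to a bucket that is served below the common true positive rate pulls that rate down, so all other groups must lose true positives too. They must do so while releasing very little supply, because only the newcomer may receive it. Each group therefore keeps a *reserve* of supply on high scores, which it can release efficiently.

To make room for a reserve, however, a group must serve some of its own buckets below the common rate. This creates new disturbances, and causes the cascade in Theorem 1. We stop the cascade by ordering the groups greedily. At each stage, the remaining group with the most exposed positive mass gets a reserve large enough for all later stages. After $m$ stages, no group remains.

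## 4 Population Monotonicity in Large Random Populations

As the window shrinks, the answer can be computed for each forecast. In this section, $|\mu|=1$ and every group has at least two distinct scores. We abbreviate $P_h=P_h(\mu)$, and similarly for $N_h$, $P$ and $N$.

Call an equalized-odds allocation $x$ of $(\mu,k)$, with signature $(T,F)$, *absorbing* if the following holds. For every group $g$ and bucket $j\in g$, there are a vector $w\ge0$ and numbers $\delta_T,\delta_F$ such that, for all groups $h$,
$$\begin{aligned}
\textstyle\sum_t\mu_tw_t&=x_j,\\
\textstyle\sum_{t\in h}\mu_tp_tw_t&=P_h\delta_T+\mathbb 1[h=g]\,p_j(x_j-T),\\
\textstyle\sum_{t\in h}\mu_t(1-p_t)w_t&=N_h\delta_F+\mathbb 1[h=g]\,(1-p_j)(x_j-F).
\end{aligned}\tag{3}$$
Here $w$ describes what the incumbents give up, to first order, when an agent joins bucket $j$. Let $V$ be the largest lift of an absorbing allocation. All constraints are linear in the unknowns, so $V$ is the value of a linear program of polynomial size.

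**Theorem 3.** *For every such forecast and every $\epsilon>0$, there is a $c>0$ with the following properties.*

*(a) On the box $\|\nu-\mu\|_\infty\le c$, some algorithm satisfies equalized odds, population monotonicity and resource monotonicity, and has lift at least $V-\epsilon$ at supply $k$.*

*(b) Let $\nu$ lie in this box, let $0<\beta\le c$, and let $x$ be an equalized-odds allocation of $(\nu,k)$ with lift at least $V+\epsilon$. Then there is a bucket $j$ such that every equalized-odds allocation $x'$ of $(\nu+\beta e_j,k)$ satisfies $\sum_t\nu_t(x'_t-x_t)_+\ge c\beta$.*

*Proof.* Write the constraints as $M(\nu)x=(k,0,\dots,0)$. The first row of $M(\nu)$ is $\nu$. The other rows compute the differences between the signature of each group $h\geq 2$ and that of group $1$. The matrix is smooth in $\nu$. Differentiating the signatures shows that (3), for some $\delta_T,\delta_F$, is equivalent to
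$$M(\mu)\,w=\partial_jM(\mu)\,x.\tag{4}$$
Because each group has two distinct scores, the $2m$ signature coordinates are independent linear forms, so the difference rows are independent. These rows annihilate the all-ones vector $\mathbf 1$, and the first row does not. Thus $M(\mu)$ has full row rank.

(a) The uniform allocation $k\mathbf 1$ satisfies (4) with $w=k\mathbf 1$. Mixing a little of it into an optimal solution gives an absorbing $x$ with lift at least $V-\epsilon/2$, with all entries in $(0,1)$, and with strictly positive witnesses $w^j$. Put
$$\tilde x(\nu)=x-\sum_j(\nu_j-\mu_j)w^j,\qquad\rho(\nu)=M(\nu)\tilde x(\nu)-(k,0,\dots,0).$$
By (4), $\rho$ and its derivative vanish at $\mu$. Hence
$$x(\nu)=\tilde x(\nu)-M(\nu)^\top\big(M(\nu)M(\nu)^\top\big)^{-1}\rho(\nu)$$
satisfies the constraints exactly, with $x(\mu)=x$ and $\partial_jx(\mu)=-w^j<0$. On a small enough box, its entries lie in $(0,1)$, its partial derivatives are negative, and its lift is at least $V-\epsilon$. Extend it to other supplies as in Section 2.

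(b) Suppose that no $c$ works. Then there are $\nu^i\to\mu$, $\beta_i\to0$ and equalized-odds allocations $x^i$ with lift at least $V+\epsilon$. Moreover, for each $j$, there is an equalized-odds allocation $x^{ij}$ of $(\nu^i+\beta_ie_j,k)$ in which the incumbents gain only $o(\beta_i)$.

Let $w^{ij}=(x^i-x^{ij})/\beta_i$. Its negative part tends to zero, and $\sum_t\nu^i_tw^{ij}_t=x^{ij}_j\in[0,1]$, so it is bounded. Along a subsequence, $x^i\to x$ and $w^{ij}\to w^j\ge0$ for all $j$, and so $x^{ij}\to x$ as well. Passing to the limit in
$$M(\nu^i)\,w^{ij}=\frac{M(\nu^i+\beta_ie_j)-M(\nu^i)}{\beta_i}\,x^{ij}$$
gives (4). Then $x$ is absorbing with lift at least $V+\epsilon$, a contradiction. □

**Corollary 4.** *Draw $n$ applicants independently from $\mu$, fix the supply at $nk$, and then draw one more applicant. For every $\epsilon>0$, the following hold as $n\to\infty$.*

*(a) Under some equalized-odds algorithm, with probability $1-e^{-\Omega(n)}$, the lift is at least $V-\epsilon$ and no incumbent gains from the arrival.*

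*(b) If an equalized-odds algorithm has lift at least $V+\epsilon$ on the first $n$ applicants with probability at least $\epsilon$, then with probability $\Omega(1)$ the arrival makes some incumbents gain $\Omega(1)$ units in total.*

*Proof.* Divide the bucket counts by $n$. By Hoeffding's inequality, both populations lie in the box of Theorem 3 with probability $1-e^{-\Omega(n)}$. For (a), use the algorithm of that theorem in the box and allocate uniformly elsewhere. For (b), take $\beta=1/n$. The new applicant falls into the offending bucket with probability at least $\min_t\mu_t$. □

How far below $\lambda$ can this threshold lie? We determine the worst case up to an additive constant. The proof is in Appendix B.

**Theorem 5.** *(a) Every forecast with at least two scores per group has $V\ge2\pi\sqrt\lambda-3$.*

*(b) For every $\lambda>1$ and all positive group shares with minimum $\pi$, there is such a forecast, with optimal lift $\lambda$ and the same score distribution in all groups, for which $V\le2\pi\sqrt\lambda+1$.*

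For example, take two groups of equal size and base rate, and $\lambda=100$. The threshold is always at least $7$, and for some distributions it is at most $11$. In those distributions, equalized odds alone costs nothing at the forecast.

## 5 Discussion

The conflict between equalized odds and population monotonicity does not depend on degenerate instances. It appears with statistically identical groups and a single random arrival. Two comparisons help to locate its source.

First, demographic parity loses only a constant factor on a window, for fixed group shares. Let $|\mu|=1$, let $n_g(\nu)$ be the size of group $g$, and let $\bar y$ be an optimal demographic-parity allocation at $\mu$. With $\gamma=\min_gn_g(\mu)/(1+\eta)^2$, set
$$x_t(\nu)=\frac k{|\nu|}-\gamma k\frac{n_g(\mu)}{n_g(\nu)}+\gamma\frac{\mu_t\bar y_t}{\nu_t}\qquad(t\in g).$$
Every group has mean allocation $k/|\nu|$. On $W_\eta$, the first two terms together are nonnegative and nonincreasing, and so is the third. At $\mu$, the allocation is $(1-\gamma)k\mathbf 1+\gamma\bar y$, which keeps a $\gamma$ fraction of the optimum.

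Second, our impossibility results need the whole supply to be allocated. In the setting of Section 4, start from a near-optimal allocation with entries in $(0,1)$. Extend it smoothly as in the proof of Theorem 3(a), taking all $w^j=0$, and multiply the result by $1-C(|\nu|-1)$. For large $C$ and small enough $\eta$, this is population monotone on $W_\eta$ and wastes at most a $C\eta$ fraction of the supply. The constant $C$ depends on the forecast and on the starting allocation.

We leave open the worst-case tradeoff between waste and lift, its analogue for approximate equalized odds, and the right bound for windows wider than $1/(8m)$.

# Appendix

## A Proof of Theorem 2

We will construct a vector $\xi(\nu)$ with signature $(H(\nu),0)$ in every group, where $H$ is of order $\tau$, and add a small multiple of it to a uniform allocation.

Normalize $|\mu|=1$, and use (2) with $\kappa=4m\eta\le\frac12$. We may assume that $\tau\ge160$, since otherwise uniform allocation suffices. Throughout, $\nu\in W_\eta$, $1+\eta\le\frac{17}{16}$, and $\partial_j=\partial/\partial\nu_j$. Functions without an argument are evaluated at $\nu$. Put $\varphi=F^*/T^*\le1/\lambda$.

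**Levels and the order of groups.** Set $\theta_0=0$. The *level* $\ell(t)$ of a bucket is the largest $i\le m+1$ with $\theta_i\le r_t$. Let
$$A_g^i(\nu)=\sum_{t\in g,\ \ell(t)=i}\nu_ta_t.$$
Renumber the groups as follows. For $h=1,\dots,m$ in turn, give the number $h$ to a remaining group that maximizes $A_g^{h-1}(\mu)$. Define
$$v_0=\tau,\qquad v_h=\kappa\,v_{h-1}A_h^{h-1}(\mu)\quad(1\le h\le m).$$
Then $v_h\le v_{h-1}/2$ and $v_h\le\tau\kappa^h$.

**The target rate.** For $t\in g$, define the *charge*
$$d_t=\begin{cases}v_{\ell(t)}\,a_t\,(\nu_t-\mu_t)&\ell(t)<g,\\0&\text{otherwise.}\end{cases}$$
Let
$$D_g=\sum_{t\in g}d_t,\qquad S_g^i=\sum_{t\notin g,\ \ell(t)\ge i-1}d_t,\qquad G=2\tau\sum_{\ell(t)\ge1}b_t(\nu_t-\mu_t),$$
and let
$$H=\tau-4-G-\sum_td_t.$$

**The allocation.** For a bucket $t\in g$ of level $i$, put
$$z_t=\begin{cases}0&i=0,\\ H+D_g+S_g^i-v_i\,\mathbb 1[i<g]&1\le i\le m,\\ H+(\mu_t/\nu_t)\,D_g&i=m+1.\end{cases}$$
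Define
$$R_g=\sum_{t\in g}\nu_ta_t(H-z_t),\qquad Z_g=\sum_{t\in g}\nu_tb_tz_t,$$
$$Q_g=\sum_{t\in g,\ \ell(t)=0}\nu_t(b_t-\varphi a_t),\qquad E_g=\frac{Z_g+\varphi R_g}{Q_g}.$$
The quantity $R_g$ is the group's shortfall in true positives, which the reserve makes up. The correction $E_g$ equalizes false positive rates. Set
$$\xi_t=z_t-E_g\,\mathbb 1[\ell(t)=0]+\big(R_g+E_gA_g^0\big)\frac{\mu_ty_t}{T^*\nu_t}.$$
Direct substitution gives
$$\sum_{t\in g}\nu_ta_t\xi_t=H\sum_{t\in g}\nu_ta_t,\qquad\sum_{t\in g}\nu_tb_t\xi_t=Z_g+\varphi R_g-E_gQ_g=0.$$
Thus $\xi$ has signature $(H,0)$ in every group. The algorithm outputs
$$x_t=L+\gamma\,\xi_t,\qquad\text{where}\quad\gamma=\frac{\pi k}{40},\quad L=\frac{k-\gamma P(\nu)H}{|\nu|}.$$
This vector satisfies equalized odds and uses exactly $k$ units. The remaining properties follow from Lemma 6 below.

*Feasibility.* By (1), $P(\nu)\le(1+\eta)/\lambda$, so $P(\nu)H\le1$. Since $\gamma\le k/80$, we have $0.9k\le L\le k$. Hence $x_t\ge L-4\gamma>0$. Using $k\le1/\lambda$ and $\lambda\ge\tau^2$, we also get $x_t\le k+\gamma\tau+2\gamma\tau/(\lambda k)<1$.

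*Monotonicity.* The first and third terms of $\xi_t$ are nonincreasing. Furthermore,
$$|\nu|\,\partial_jL=-L-\gamma p_jH-\gamma P(\nu)\,\partial_jH\le-0.9k+4\gamma b_j,$$
so $\partial_jL\le-0.8k+4\gamma b_j$. Since $b_j\le1.01/\pi$,
$$\partial_jx_t\le-0.8k+4\gamma b_j+22\gamma b_j<0.$$
As $W_\eta$ is a box, this gives population monotonicity.

*Lift.* The lift is $(L+\gamma H)|\nu|/k\ge\gamma\tau/(2k)=\pi\tau/80$.

The extension in Section 2 adds resource monotonicity. □

**Lemma 6.** *The following hold on $W_\eta$, for all groups $g$ and buckets $t,j$.*

1. *$\tau/2\le H\le\tau-4$ and $\partial_jH\ge-3\lambda b_j$.*
2. *$z_t$ is nonincreasing and lies in $[0,\tau]$.*
3. *$Q_g\ge\frac12$, $0\le E_g\le4$, and $\partial_jE_g\ge-22b_j$.*
4. *$R_g+E_gA_g^0$ is nonincreasing and lies in $[0,2\tau]$.*

*Proof.* **The charges.** Only levels $l\le m-1$ carry charges. By the order of the groups, the charges at level $l$ sum to at most
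$$\eta\,v_l\sum_{g>l}A_g^l(\mu)\le m\eta\,v_lA_{l+1}^l(\mu)=v_{l+1}/4.$$
Summing over levels gives
$$S_g^i\le v_i/2\quad(1\le i\le m),\qquad\sum_td_t\le v_1/2\le\tau/4.\tag{5}$$
For a bucket $j$ of level $l\le m-1$,
$$\partial_jd_j\le v_la_j\le\tau\kappa^l\theta_{l+1}b_j\le\theta_{l+2}b_j.\tag{6}$$
Buckets of positive level have $b_t\le a_t/\tau$, so $G\le2m\eta\le\frac14$. Also, $\partial_jG\le2\tau b_j$. Together with (5) and (6), this proves claim 1.

**The vector $z$.** At a level $1\le i\le m$, $z_t$ equals a constant, minus $G$, minus the charges of other groups at levels at most $i-2$. By (6),
$$-3\theta_ib_j\le\partial_jz_t\le0.\tag{7}$$
At level $m+1$, we have $z_t=(H+D_g)-(1-\mu_t/\nu_t)D_g$, which is also nonincreasing. At every positive level, $0\le H-v_1\le z_t\le\tau$. This proves claim 2.

**The shortfall.** Write $R_g=\sum_{i=0}^{m+1}\tilde A^iu^i$. Here $\tilde A^i=A_g^i(\nu)$ for $i\le m$, $\tilde A^{m+1}=A_g^{m+1}(\mu)$, and
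$$u^0=H,\qquad u^i=v_i\mathbb 1[i<g]-S_g^i-D_g\quad(1\le i\le m),\qquad u^{m+1}=-D_g.$$
The weights $\tilde A^i$ sum to a number in $[1,1+\eta]$.

Let $\sigma=\sum_{i<g}v_iA_g^i(\mu)$, so that $D_g\le\eta\sigma$ and $v_g\le\sigma/2$. By (5) and claim 1, the levels $i<g$ contribute at least $\sigma/2$ to $R_g$ before $D_g$ is subtracted. For $g\le i\le m$, we have $S_g^i\le S_g^g\le\sigma/4$. Hence
$$R_g\ge\frac\sigma2-\frac{17}{16}\Big(\frac\sigma4+\frac\sigma{16}\Big)\ge0.$$
Since $z\ge0$, we also have $R_g\le(1+\eta)(\tau-4)$.

Let $\chi=1$ if $j\in g$ and $\ell(j)\le m$, and $\chi=0$ otherwise. Then
$$\partial_jR_g=\chi\,a_ju^{\ell(j)}+\sum_i\tilde A^i\,\partial_ju^i.$$
For every $i$, we have $\partial_jH\le\partial_ju^i\le-\partial_jD_g$. In addition, $\partial_ju^0\le-\partial_jD_g-\partial_jG$. Since $u^0\le v_0-4$, and $u^i\le v_i\mathbb 1[i<g]$ for $1\le i\le m$, the first term is at most $\partial_jD_g-4\,\partial_jA_g^0$. It also equals $\chi a_j(H-z_j)$, which is at least $-\chi a_jz_j$. Therefore
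$$-\chi a_jz_j-3(1+\eta)\lambda b_j\ \le\ \partial_jR_g\ \le\ -A_g^0\,\partial_jG-4\,\partial_jA_g^0.\tag{8}$$

**The correction.** We claim that
$$\chi b_jz_j-3(1+\eta)b_j\ \le\ \partial_jZ_g\ \le\ \partial_jG/2.\tag{9}$$
The upper bound holds because $z$ is nonincreasing and $b_jz_j\le\partial_jG/2$. For the lower bound, use (7) at levels $1,\dots,m$. At level $m+1$, use
$$\partial_j(\nu_tz_t)=\partial_j(\nu_tH+\mu_tD_g)\ge-3\lambda b_j\nu_t.$$
Then sum over $t$, using $\theta_{\ell(t)}b_t\le a_t$.

If $\chi=1$, then $r_j<\lambda$, so $\varphi a_j\le b_j$. Adding (9) to $\varphi$ times (8) now gives
$$-7b_j\le\partial_j(Z_g+\varphi R_g)\le\partial_jG/2.$$
Moreover, $0\le Z_g+\varphi R_g\le(1+\eta)(1+\tau/\lambda)\le2$.

The coefficients of $Q_g$ are nonnegative. Thus $0\le\partial_jQ_g\le b_j$ and $Q_g\ge Q_g(\mu)\ge1-1/\tau-1/\lambda\ge\frac12$. It follows that $0\le E_g\le4$, and the quotient rule gives
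$$-22b_j\le\partial_jE_g\le\partial_jG.$$
This proves claim 3.

Finally, $\partial_j(E_gA_g^0)\le A_g^0\,\partial_jG+4\,\partial_jA_g^0$. By (8), $R_g+E_gA_g^0$ is nonincreasing. It lies between $0$ and $(1+\eta)\tau$, which proves claim 4. □

## B Proof of Theorem 5

Let $C_h\subseteq\mathbb R^2_{\ge0}$ be the cone generated by the vectors $(a_t,b_t)$ with $t\in h$. Summing the last two equations of (3) over $h$ shows that (3) is solvable for $j\in g$ exactly when some $\delta=(\delta_T,\delta_F)$ satisfies
$$\begin{gathered}P\delta_T+N\delta_F=p_jT+(1-p_j)F,\qquad\delta\in C_h\ \ (h\ne g),\\ \delta+\big(a_j(x_j-T),\ b_j(x_j-F)\big)\in C_g.\end{gathered}\tag{10}$$

### B.1 Achievability

Put $\omega=\sqrt\lambda$ and $T=2\pi(\omega-2)$. If $T<1$, the claim is trivial. Otherwise $\omega\ge3$. Define
$$B=\frac T{2\omega},\qquad J=B+\frac T\lambda=\pi\Big(1-\frac4\lambda\Big),\qquad A=1-J,\qquad E=\pi\Big(1-\frac1\lambda\Big).$$
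We will use the inequalities
$$B\le J\le E(1-1/\lambda),\qquad B\le A\le T,\qquad T\le B(\lambda-1).\tag{11}$$
Since (10) is homogeneous, we first build a vector with signature $(T,1)$ and rescale it afterward.

Start from $f_t=\min\{T,A+Br_t\}$. In any group, its signature $(T_0,F_0)$ has $T_0\le T$ and $F_0\le A+B$. Adding $(T-T_0)\,y/T^*$ in that group gives true positive rate $T$ and false positive rate at most $A+B+T/\lambda=1$. A convex combination with the constant vector $T$ then has signature exactly $(T,1)$.

The resulting vector $x$ satisfies $f_t\le x_t\le T+T/T^*$. Scale it by $k/(PT+N)\le k$. By (1), its entries are then at most $2T/\lambda\le1$, so it is an equalized-odds allocation. Its lift is
$$\frac T{PT+N}\ge\frac T{1+T/\lambda}\ge T-\frac{T^2}\lambda\ge2\pi\omega-3.$$

It remains to verify (10) for the unscaled vector. Because $(a_j,b_j)\in C_g$, we may replace $x_j$ by the smaller number $f_j$. Let $\psi=F^*/k\in[0,1]$, so that $P\lambda+N\psi=1$. Every $C_h$ contains $(1,1)$ and $(\lambda,\psi)$, and therefore contains
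$$K=\{(u,v):v\le u\le\lambda v\}.$$

Put $D=p_jT+1-p_j$, and note that $D\ge1\ge Eb_j$. If $b_j=0$, then $f_j=T$ and $\delta=(D,D)$ works. Otherwise, write $r=r_j$ and set
$$X=r(T-f_j)+f_j-1,\qquad\alpha=\frac{X_+}{E(\lambda-\psi)}.$$
For $r\le(T-A)/B$, we have $X=r(T-A+B-Br)-J$, and $X$ is constant for larger $r$. By (11),
$$X\le\frac{T^2}{4B}=B\lambda\le E(\lambda-1),$$
so $0\le\alpha\le1$. Choose
$$\delta=(D-\alpha Eb_j)(1,1)+\alpha Eb_j(\lambda,\psi).$$
The first two conditions of (10) hold. The vector in the third condition is $(D-Eb_j)(1,1)+b_j(u,v)$, where
$$u=E+\alpha E(\lambda-1)-r(T-f_j),\qquad v=E-\alpha E(1-\psi)+f_j-1.$$
We show that $(u,v)\in K$, noting that $u-v=X_+-X$.

If $X<0$, then $\alpha=0$ and $v<u\le E$. Also $v\ge E-J\ge E/\lambda$, so $(u,v)\in K$.

If $X\ge0$, then $u=v$, and we need only $v\ge0$. This is immediate when $f_j\ge1$. When $f_j<1$, we have $f_j-1=Br-J$. Using $(1-\psi)/(\lambda-\psi)\le1/\lambda$ and (11),
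$$v\ge E-\frac X\lambda+f_j-1\ge E+(Br-J)\Big(1-\frac1\lambda\Big)-\frac{rT}\lambda\ge0.$$
This proves part (a).

### B.2 Inapproximability

Again put $\omega=\sqrt\lambda$. For a small $\zeta>0$, let $P=k=\zeta/\lambda$. In every group, a fraction $\zeta/\lambda$ of the agents has score $\lambda P$, a fraction $(1-\zeta)/\omega$ has score $p=\omega P$, and the rest have score $0$. The base rate is indeed $P$. Serving exactly the top buckets is optimal and has lift $\lambda$.

Let $x$ be absorbing with signature $(T,F)$. As $\zeta\to0$, the bound $T\le\lambda k$ implies that $F=(1+o(1))k$ and $pT=o(k)$. Let $x_0$ and $x_1$ be the allocations to scores $0$ and $p$ in a group of share $\pi$.

Consider an arrival of score $0$ to this group. In (10), we have $\delta\ge0$, because $\delta$ lies in the cone of another group. Hence $N\delta_F\le F$. The last condition of (10) gives $\delta_F+(x_0-F)/(\pi N)\ge0$, so
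$$x_0\ge(1-\pi)F.$$

Now consider an arrival of score $p$. For another group $h$, the condition $\delta\in C_h$ makes $(P\delta_T,N\delta_F)$ a nonnegative combination of the vectors $(p_t,1-p_t)$. No score exceeds $\lambda P$, so
$$\delta_T\le\lambda(P\delta_T+N\delta_F)\le\lambda(pT+F).$$
The last condition of (10) gives $\delta_T+(\omega/\pi)(x_1-T)\ge0$, so
$$x_1\ge T-\pi\omega(pT+F).$$

All groups have the same base rate, so each has mean allocation $k$. Therefore
$$k\ge\Big(1-\frac1\omega\Big)(1-\pi)k+\frac{T-\pi\omega k}\omega-o(k).$$
Rearranging gives $T/k\le2\pi\omega+1-\pi+o(1)$, uniformly over absorbing allocations. For small enough $\zeta$, this proves part (b). □
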